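# Range-Summing k-Wise Independent Signs in Constant Time on an Extended Word RAM, for Every Fixed k

Claude

*Autonomous unpublished manuscript*

To sketch an interval, one has to add up the pseudo-random signs attached to its points. Over a domain of size $N$, the known small-seed schemes with 4-wise or higher independence need on the order of $\log N$ steps or more for this task. We remove this cost for every fixed degree of independence $k$. Our contributions are: (a) exactly $k$-wise independent $\pm1$ variables with $O(\log N)$-bit seeds whose interval sums take constant worst-case time on a word RAM extended with carry-less multiplication and two fixed bit permutations, and $O((\log\log N)^2)$ time on an ordinary word RAM, given a seed-independent constant that is found by search or random sampling, (b) a fully explicit variant with time polynomial in $\log\log N$ and slightly longer seeds, (c) in the setting of (a), AMS-sketches with constant-time interval updates and exactly the 4-wise independent variance on every input. The results are asymptotic, and the hidden constants, which depend on $k$, are very large.

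Categories and Subject Descriptors: H.2.4 [**Database Management**]: Systems—*Query processing*; G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Sketches, limited independence, fast range-summation, tree codes

## 1. INTRODUCTION

An AMS-sketch [Alon et al. 1996; 2002] stores the inner product of a frequency vector with a vector of pseudo-random signs. Spatial joins and histogram construction produce updates that cover whole intervals, and each such update needs the sum of the signs in the interval. Two demands then compete. The standard variance guarantee needs 4-wise independent signs, while fast summation needs signs with a great deal of structure.

Rusu and Dobra [2007] studied this conflict over a domain of size $N=2^n$. They summed the BCH3 scheme in constant expected time and the Extended Hamming scheme (EH3) in $O(\log N)$ time. Both are only 3-wise independent. Their main conclusion, that EH3 can stand in for a 4-wise independent scheme, rests on an average-case analysis and on experiments. It does not extend to all inputs (Example 5.2). Dyadic simulation [Meng et al. 2022] later provided any fixed degree of independence, using $O(\log N)$ sampling steps per interval and a separate hash function for each of $\log N$ levels.

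We show that, asymptotically, independence and speed can be had together. Our contributions are:

—For every fixed $k$, we construct exactly $k$-wise independent signs with seeds of the optimal order $O(\log N)$. Every interval is summed with $O(1)$ word operations if carry-less multiplication, bit reversal and bit unshuffling are available, and with $O((\log\log N)^2)$ ordinary word operations otherwise. The program contains an $O(\log N)$-bit constant for which we have no closed formula. It is chosen once and works for all seeds and inputs.

—We give a variant whose constants are computed deterministically in time polynomial in $\log N$. On an ordinary word RAM, its summation time is polynomial in $\log\log N$.

—As the main tool, we hash all the prefixes of a word at once, within the same time bounds, so that the hash bits along any $k$ paths of the prefix tree are mutually independent.

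—We obtain AMS-sketches with these update times and with the 4-wise independent variance for every pair of relations.

Section 2 reviews earlier schemes and states the main theorem. Section 3 constructs the hash function for prefixes, and Section 4 turns it into range-summable signs. Section 5 treats the size of join, and Section 6 concludes.

## 2. PRELIMINARIES

The domain is $I=\{0,\dots,N-1\}$ with $N=2^n$, $n\ge2$. The integer $k\ge3$ is fixed, and **all $O(\cdot)$ constants may depend on $k$**. Logarithms are binary.

### 2.1 AMS-Sketches

Signs $\xi_i$, $i\in I$, are *$k$-wise independent* if any $k$ of them are independent and uniform. Equivalently, $E[\prod_{i\in T}\xi_i]=0$ whenever $1\le|T|\le k$.

Relations $R$ and $S$ with frequencies $r_i$ and $s_i$ have the atomic sketches $X_R=\sum_i r_i\xi_i$ and $X_S=\sum_i s_i\xi_i$. The product $X=X_RX_S$ estimates the size of join $\sum_i r_is_i$. Inserting the interval $[\alpha,\beta]$ adds $F(\beta+1)-F(\alpha)$ to a sketch, where $F(t)=\sum_{i<t}\xi_i$. It therefore suffices to compute prefix sums.

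### 2.2 Known Range-Summable Schemes

Table I lists the closest earlier results, with their costs as published.

| Scheme | Independence | Seed | Time per interval |
|---|---|---|---|
| BCH3 [Rusu and Dobra 2007] | 3 | $n+1$ bits | $O(1)$ expected |
| EH3 [Feigenbaum et al. 2002; Rusu and Dobra 2007] | 3 | $n+1$ bits | $O(n)$ |
| Reed–Muller subcode [Calderbank et al. 2005] | 5 | $O(n)$ bits | $O(n^3)$ |
| RM7, as analyzed in [Rusu and Dobra 2007] | 7 | $O(n^2)$ bits | $O(n^4)$ |
| Dyadic simulation [Meng et al. 2022] | fixed $k$ | $n$ hash functions | $O(n)$ splits |
| Theorem 2.2(1), extended RAM | fixed $k$ | $O(n)$ bits | $O(1)$ |
| Theorem 2.2(1), ordinary RAM | fixed $k$ | $O(n)$ bits | $O(\log^2n)$ |
| Theorem 2.2(2), ordinary RAM, explicit | fixed $k$ | $n\log^{O(1)}n$ bits | $\log^{O(1)}n$ |

Table I. Range-summable signs on a domain of size $2^n$.

Dyadic simulation, which goes back to Gilbert et al. [2002], draws the total sum first and splits it recursively down a tree. We keep this top-down view. We also use the observation of Meng et al. [2022] that limited independence in the splits yields limited independence at the leaves, and the orthogonal splitting of Gaussians from [Meng et al. 2023]. The difference is that we perform all the splits along a path simultaneously. Dyadic simulation also gives each interval sum its exact marginal distribution, whereas we match only $k$ moments.

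Constant-time results are known for two related tasks: listing $k$-wise independent values in sequence [Christiani and Pagh 2014], and sampling correlated Gaussian noise on demand [Pagh and Sejer 2026]. Neither concerns interval sums of seeded signs.

### 2.3 Machine Model

The *ordinary RAM* has words of at least $n$ bits. Addition, subtraction, multiplication, division, comparison, shifts and bitwise Boolean operations have unit cost. The *extended RAM* has three more unit-cost operations:

(1) *Carry-less multiplication*, the product in $GF(2)[z]$.

(2) *Reversal* of the order of the bits.

(3) *Unshuffling*, which packs together the bits in even positions.

Each exists as a processor instruction, for example PCLMULQDQ, RBIT and PEXT. An $O(n)$-bit string fits in $O(1)$ words, so we treat it as a single word.

PROPOSITION 2.1. *The ordinary RAM performs each of the three operations on $O(n)$-bit strings in time $O(\log^2n)$, using $O(1)$ words.*

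PROOF. Pad the length to a power of two $m$. Reversal and unshuffling take $O(\log m)$ rounds of the usual mask-and-shift procedures. The masks are the quotients $(2^m-1)/(2^s+1)$, for powers of two $s<m$.

For the carry-less product, let $\ell=\lceil\log(m+1)\rceil$. Split each operand into $\ell$ words according to the bit position modulo $\ell$. In the integer product of two parts, the column sums are less than $2^\ell$ and lie $\ell$ positions apart, so a periodic mask extracts their parities. The XOR of the $\ell^2$ masked products is the result. □

### 2.4 Problem Formulation and Main Result

A generating scheme maps a seed, drawn uniformly from a finite set, to the signs $\xi_0,\dots,\xi_{N-1}$. As with polynomials over primes, the size of this set need not be a power of two. We want to compute any interval sum exactly from the seed.

THEOREM 2.2. *Fix $k\ge3$. For every $n\ge2$ there are two schemes for exactly $k$-wise independent signs on $I$, with the following properties.*

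(1) *The first has $O(n)$-bit seeds and uses $O(1)$ words of memory. It sums any interval in worst-case time $O(1)$ on the extended RAM and $O(\log^2n)$ on the ordinary RAM. Its program contains an $O(n)$-bit constant that is independent of the seed. A valid constant can be found deterministically in time $N^{O(1)}$. Alternatively, for any fixed $\delta>0$, the parameters can be set so that a uniformly random constant is valid with probability at least $1-\delta$.*

(2) *The second is constructed deterministically in time polynomial in $n$. With $\rho=\lceil\log k\rceil$, it has seeds of $O(n\log^{4\rho}n)$ bits and sums any interval in worst-case time $O(\log^{4\rho+2}n)$ on the ordinary RAM.*

Pairwise independence already requires at least $N$ seeds, because the $\xi_i$ are then orthogonal functions on the seed space. On the extended RAM, part (1) is thus optimal in both seed length and time, up to factors depending on $k$.

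## 3. GENERATING SCHEME FOR PREFIXES

A query will follow a path in a tree and will need a few random bits at every node of the path. This section generates all those bits together. Vectors and matrices here are over $GF(2)$. A string $x=(x_1,\dots,x_m)$ is stored with $x_1$ as its least significant bit.

### 3.1 Tree Codes

A map $H:GF(2)^m\to GF(2)^m$ is *causal* if $H(x)_j$ depends only on $x_1,\dots,x_j$. We need linear tree codes [Schulman 1996] with distance close to one.

*Definition 3.1.* Causal linear maps $K_1,\dots,K_c$ are **$\varepsilon$-dense** if the following holds for every $u\ne0$, with first nonzero coordinate $p$, and every $q\in[p,m]$. At most $\varepsilon(q-p+1)$ positions $j\in[p,q]$ satisfy $(K_au)_j=0$ for all $a$.

Explicit tree codes over constant alphabets were found recently [Dittmer and Ostrovsky 2026; Wang 2026]. We additionally need encoding in very few word operations, so we use two older ideas, both described in [Schulman 2003]. They are random convolutions and the multi-scale construction of Evans, Klugerman and Schulman.

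LEMMA 3.2. *Let $0<\varepsilon<1$, $\tau\ge1$ and $c=\lceil(2+\tau)/\varepsilon\rceil$. Let $K_1,\dots,K_c$ be the multiplications modulo $z^m$ by $c$ independent uniform polynomials of degree less than $m$. These maps are $\varepsilon$-dense with probability at least $1-2^{-\tau}$.*

PROOF. Put $\ell=q-p+1$. The coordinates $p,\dots,q$ of $K_au$ are the coefficients of $g_a\bar u\bmod z^\ell$, where $g_a$ is the $a$th polynomial and $\bar u$ has constant term 1. Since $\bar u$ is invertible modulo $z^\ell$, these $c\ell$ bits are independent and uniform. There are $2^{\ell-1}$ choices of $\bar u$ and at most $2^\ell$ sets of more than $\varepsilon\ell$ positions. The failure probability is therefore at most $\sum_{\ell\ge1}2^{2\ell-1-c\varepsilon\ell}\le2^{-\tau}$. □

For fixed $c$, exhaustive search finds valid polynomials in time $2^{O(m)}$. Their truncations are valid for all shorter lengths.

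LEMMA 3.3. *For fixed $0<\varepsilon<1$ and $m\ge2$, an $\varepsilon$-dense family with $c=O(\log^2m)$ can be constructed deterministically in time polynomial in $m$. Each map is an AND with a constant followed by a multiplication by a constant modulo $z^m$.*

PROOF. Let $P=\lceil4/\varepsilon\rceil$ and $f=\lceil\log(m+1)\rceil$, and let $\omega$ generate $GF(2^f)^*$. For each power of two $L\le m$, cut the coordinates into blocks of length $L$. For each residue modulo $P+1$, keep only the blocks whose index has that residue, and convolve with
$$\sum_{1\le d\le\min(PL,\,m-1)}\frac{z^d}{1+\omega^d}.$$
The input is binary, so each of the $f$ bit planes of the output is a map of the stated form. Take all these maps and the identity.

Let $u$ have its first nonzero coordinate at $p$. Choose the residue that keeps the block containing $p$. At positions $j\in[p+L,p+PL]$ with $j\le m$, only that block contributes, and the output is
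$$\sum_{i\text{ in the block}}\frac{u_i\omega^i}{\omega^i+\omega^j}.$$
Every square submatrix of a Cauchy matrix is nonsingular, so fewer than $L$ of these outputs vanish.

Now let $\ell=q-p+1$. If $\ell\le P$, the identity and the scale $L=1$ cover all of $[p,q]$. Otherwise take the least power of two $L$ with $PL\ge\ell$. Fewer than $2L<4\ell/P\le\varepsilon\ell$ positions of $[p,q]$ vanish. □

### 3.2 Prefix Scheme

Set $\rho=\lceil\log k\rceil<k$ and $\varepsilon=1/(k2^k)$, and fix an $\varepsilon$-dense family. With $\Pi$ the reversal matrix, define
$$K_a^*=\Pi K_a^T\Pi,\qquad \widetilde K_a=(K_a^*)^T=\Pi K_a\Pi .$$
The maps $K_a^*$ are causal. The maps $\widetilde K_a$ satisfy the mirror image of Definition 3.1, in which windows end at the last nonzero coordinate. For Lemma 3.2 we have $K_a^*=K_a$. For Lemma 3.3, $K_a^*$ is a multiplication followed by an AND.

Define random maps $H_0,\dots,H_\rho$ by $H_0(x)=s$ and
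$$H_r(x)=s\oplus\bigoplus_{a,b=1}^{c}\ \bigoplus_{e\in\{0,1\}}K_a^*\Big((K_bx\oplus e\mathbf 1)\wedge H_{r-1}^{abe}(x)\Big).\tag{1}$$
Here $\mathbf 1$ is the all-ones string, $\wedge$ is bitwise AND, $s$ is a fresh uniform string, and the $H_{r-1}^{abe}$ are independent copies of $H_{r-1}$. Each $H_r$ is causal in $x$ and linear in its seed. We call $H_\rho(x)_j$ the *label* of the prefix $x_1\dots x_j$.

THEOREM 3.4. *For any $k$ strings, the labels of all their distinct nonempty prefixes are mutually independent fair bits. For the families of Lemmas 3.2 and 3.3 and $m=O(n)$, the seed has $O(c^{2\rho}m)$ bits and $H_\rho(x)$ takes $O(c^{2\rho})$ operations on the extended RAM.*

PROOF. The costs follow from (1). Fix strings $x^1,\dots,x^k$. Let $d(i,i')$ be the first coordinate where $x^i$ and $x^{i'}$ differ, or $\infty$ if they are equal.

A *test* is an $m\times k$ matrix $\Lambda$. It defines the linear form
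$$\langle\Lambda,H_r\rangle=\sum_{j,i}\Lambda_{ji}H_r(x^i)_j$$
in the seed. Call $\Lambda$ *$r$-null* if this form is zero. The $r$-null tests form a subspace, and any other test gives a fair bit. Define
$$\Lambda^{abe}_{hi}=(\widetilde K_a\Lambda)_{hi}\,\big((K_bx^i)_h+e\big).$$
By (1),
$$\langle\Lambda,H_r\rangle=\sum_j\Big(\sum_i\Lambda_{ji}\Big)s_j+\sum_{a,b,e}\langle\Lambda^{abe},H_{r-1}^{abe}\rangle .$$
The terms use disjoint parts of the seed. Hence every row of an $r$-null test has even weight and, if $r\ge1$, every $\Lambda^{abe}$ is $(r-1)$-null.

*Claim.* Let $0\le r\le\rho$, and let $\Lambda$ vanish in all rows after row $J$. Suppose that some row $j$ has support $A$ with $1\le|A|\le2^r$, and that all distinct $i,i'\in A$ satisfy
$$d(i,i')\le J,\qquad J-j\le\frac{\rho-r}{k}\big(J-d(i,i')+1\big).\tag{2}$$
Then $\Lambda$ is not $r$-null.

We use induction on $r$. If $|A|=1$, row $j$ has odd weight and we are done. This includes the case $r=0$.

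Otherwise, let $p=d(i_0,i_1)$ be the largest value of $d$ on pairs of distinct elements of $A$, and put $\ell=J-p+1$. By (2),
$$j-p+1\ \ge\ \Big(1-\frac{\rho-r}{k}\Big)\ell\ >\ \frac{\ell}{k}.$$
Call $h\in[p,j]$ *bad* if either of the following holds:

(i) $(K_bx^{i_0})_h=(K_bx^{i_1})_h$ for all $b$.

(ii) Some $\theta\in GF(2)^k$ with $(\Lambda\theta)_j=1$ has $(\widetilde K_a\Lambda\theta)_h=0$ for all $a$.

Density, applied to $x^{i_0}\oplus x^{i_1}$, shows that (i) holds for at most $\varepsilon\ell$ positions. For each of the $2^{k-1}$ vectors $\theta$ with $(\Lambda\theta)_j=1$, the last nonzero coordinate of $\Lambda\theta$ lies in $[j,J]$. By mirrored density, that $\theta$ accounts for at most $\varepsilon\ell$ positions. In total, at most $2^k\varepsilon\ell=\ell/k$ positions are bad.

Let $h$ be the largest position in $[p,j]$ that is not bad. Then $j-h\le\ell/k$, so
$$J-h\le\frac{\rho-r+1}{k}\,\ell.\tag{3}$$

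Since (ii) fails at $h$, any vector orthogonal to row $h$ of every $\widetilde K_a\Lambda$ is orthogonal to row $j$ of $\Lambda$. Consequently, for some set $G\subseteq\{1,\dots,c\}$, row $h$ of $\sum_{a\in G}\widetilde K_a\Lambda$ equals row $j$ of $\Lambda$.

Since (i) fails, for some $b$ the bit $(K_bx^i)_h$ splits $A$ into two nonempty parts. Choose $e$ so that $A'=\{i\in A:(K_bx^i)_h+e=1\}$ has at most $|A|/2$ elements.

The test $\Lambda'=\sum_{a\in G}\Lambda^{abe}$ has support $A'$ in row $h$. It vanishes after row $J$, because the $\widetilde K_a$ are upper triangular. Distinct $i,i'\in A'$ have $d(i,i')\le p$, so (3) gives condition (2) with $h$ and $r-1$ in place of $j$ and $r$. By induction, $\Lambda'$ is not $(r-1)$-null. Therefore some $\Lambda^{abe}$ is not $(r-1)$-null, and the claim follows.

Finally, take any nonempty set of distinct prefixes, and assign each to one string that extends it. The XOR of their labels is a test. Let $j=J$ be the greatest length in the set. The strings in the support of row $J$ have distinct prefixes of length $J$, so (2) holds with $r=\rho$. Every nonempty XOR of labels is thus a fair bit, which proves mutual independence. □

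## 4. FAST RANGE-SUMMABLE SCHEMES

We obtain signs in three steps. The first produces bounded integers with Gaussian moments. The second changes those moments into the moments of a sum of $B$ signs, for a constant $B$. The third expands each integer into $B$ signs.

### 4.1 Cumulants

*Definition 4.1.* Let $\kappa(z)=\sum_{r=1}^k\kappa_rz^r/r!$ have rational coefficients. A finite family $(Z_x)$ is **white with polynomial $\kappa$** if
$$E\exp\Big(\sum_xz_xZ_x\Big)\equiv\exp\Big(\sum_x\kappa(z_x)\Big),\tag{4}$$
where $\equiv$ denotes equality of formal power series up to total degree $k$.

If the $\kappa_r$ are the cumulants of a distribution, (4) says that all mixed moments of degree at most $k$ equal those of independent samples from it. Cumulants add under independent sums, and scaling by $d$ multiplies $\kappa_r$ by $d^r$. The next lemma describes what these two operations can reach.

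LEMMA 4.2. *Let $V$ be a set of rational vectors $(v_2,\dots,v_k)$, all with $v_2>0$. Suppose that for each $3\le r\le k$ the coordinate $v_r$ takes both signs on $V$. For each $v\in V$, let $D_v$ be an unbounded set of positive integers. Then every rational vector $y$ with $y_2>0$ has a positive integer multiple that is a finite sum, with repetitions allowed, of vectors $(d^2v_2,\dots,d^kv_k)$ with $v\in V$ and $d\in D_v$.*

PROOF. Let $\mathcal C$ be the convex cone generated by these vectors. Suppose that a nonzero functional $(a_2,\dots,a_k)$ is nonnegative on $\mathcal C$, and let $r$ be its last nonzero index. Letting $d\to\infty$ gives $a_rv_r\ge0$ for all $v\in V$. This forces $r=2$ and $a_2>0$.

By separation, the closure of $\mathcal C$ is the half-space $y_2\ge0$. A convex set in finite dimension contains the interior of its closure, so $y\in\mathcal C$. By Carathéodory's theorem, $y$ is a nonnegative combination of linearly independent generators. The coefficients are then rational, and we clear their denominators. □

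LEMMA 4.3. *There is an integer random variable $C=U+b_1+\dots+b_{k+1}$ whose first $k$ moments are those of $\mathcal N(0,\sigma^2)$ for some rational $\sigma^2>0$. Here $U$ is a function of finitely many fair bits, and the $b_i$ are further independent fair bits.*

PROOF. The cumulants $\beta_r(p)$ of a Bernoulli variable with mean $p$ satisfy $\beta_1=p$ and $\beta_{r+1}=p(1-p)\beta_r'$. For $r\ge2$, $\beta_r$ is a nonzero polynomial vanishing at 0 and 1. Hence $\beta_{r+1}$ takes both signs on $(0,1)$, and does so at dyadic rationals.

Apply Lemma 4.2 to the vectors $(\beta_2(p),\dots,\beta_k(p))$ with $p\in(0,1)$ dyadic. Allow those $d$ for which $dp$ is an integer, and take
$$y=\big(1,-\beta_3(\tfrac12),\dots,-\beta_k(\tfrac12)\big).$$
We obtain a sum $U_0$ of independent scaled Bernoulli variables that has an integer mean and the cumulant vector $Ly$, for an integer $L\ge1$. Add $2k$ independent copies of $U_0$ and $2kL$ fair bits. The cumulants of orders $3,\dots,k$ cancel, and the mean is an integer, which we subtract. Set apart $k+1$ of the fair bits and call the remainder $U$. □

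### 4.2 Carry Scheme

Let $M_0$ be an integer bound on $|C|$, and put $\mu=3M_0+1$. Consider the 4-ary tree of depth $m$, with leaves numbered $0,\dots,4^m-1$. Each node $v$ receives an integer $Y_v$. The root value is a copy of $C$.

Each internal node $v$ also has a label of $O(1)$ fair bits. The label determines three independent variables: a copy $P_v$ of $U+b_1+\dots+b_k$, and two copies $C'_v,C''_v$ of $C$. Let $e_v\in\{0,1\}$ be the parity of $Y_v+P_v+C'_v+C''_v$, and put $C_v=P_v+e_v$. The child with digit $u=2u_1+u_0$ receives
$$Y_{vu}=\tfrac12\Big(Y_v+(-1)^{u_0}C_v+(-1)^{u_1}C'_v+(-1)^{u_0+u_1}C''_v\Big).\tag{5}$$
The choice of $e_v$ makes this an integer, and $|Y_v|\le3M_0$ follows by induction. The four children sum to $2Y_v$. The leaves below a node $v$ of depth $j$ therefore sum to $2^{m-j}Y_v$.

The root's value and label are independent parts of the seed. A node of depth $j\ge1$ is a binary prefix of length $2j$, written from the most significant bit. Its label bits come from independent copies of $H_\rho$ on strings of length $2m$.

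LEMMA 4.4. *The leaf values are white with polynomial $\sigma^2z^2/2$.*

PROOF. A monomial of degree at most $k$ involves only the root value and the labels on at most $k$ paths. By Theorem 3.4, we may compute its expectation as if all labels were independent.

Under this assumption, we show by induction that the values at each depth have the moments of independent $\mathcal N(0,\sigma^2)$ variables, up to degree $k$. This holds at the root.

Condition on the root value and on the labels at depths less than $j$. This fixes every $Y_v$ at depth $j$, and the triples $(C_v,C'_v,C''_v)$ at that depth are conditionally independent. If we also fix $U$, $C'_v$ and $C''_v$ at a node $v$, its bits $(b_1,\dots,b_k,e_v)$ are uniform on a parity class. Any $k$ of them are then independent and fair. Thus, whatever the value of $Y_v$, the triple has the moments of three independent copies of $C$ up to degree $k$.

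By Lemma 4.3 and the induction hypothesis, all the variables $Y_v,C_v,C'_v,C''_v$ at depth $j$ jointly have independent Gaussian moments up to degree $k$. The map (5) is orthogonal, so it preserves this property. □

Recurrence (5) looks sequential, but it is the recurrence obeyed by the carries of an addition. Using an adder to evaluate a recurrence is a familiar device in bit-parallel algorithms [Myers 1999].

LEMMA 4.5. *Let $m=O(n)$ and $0\le t<4^m$. The sum $F_Y(t)$ of the first $t$ leaves can be computed with $O(1)$ evaluations of the prefix scheme and $O(1)$ further operations on the extended RAM.*

PROOF. Let $t_1,\dots,t_m$ be the base-4 digits of $t$, most significant first, and let $v_j=t_1\dots t_j$. Then
$$F_Y(t)=\sum_{j=1}^m2^{m-j}f_j,\qquad f_j=\sum_{u<t_j}Y_{v_{j-1}u}.\tag{6}$$

We store a sequence of $m$ bounded values in $O(1)$ words, one per bit plane. The $j$th value occupies column $j$, the bit of weight $2^{j-1}$. Any fixed function of a column can then be evaluated in all columns with $O(1)$ Boolean operations. By reversing $t$, evaluating the prefix schemes, unshuffling, shifting and inserting the root label, we place $t_j$ and the label of $v_{j-1}$ in column $j$.

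In (5), the bit $e_v$ rounds up when $u_0=0$ and rounds down when $u_0=1$. Hence $Y_{vu}=\lfloor(Y_v+a_{v,u})/2\rfloor$, where
$$a_{v,u}=(-1)^{u_0}P_v+(-1)^{u_1}C'_v+(-1)^{u_0+u_1}C''_v+1-u_0 .$$
This quantity depends only on $u$ and the label of $v$, and $|a_{v,u}|\le\mu$. Put $y_j=Y_{v_j}+\mu$ and $\alpha_j=a_{v_{j-1},t_j}+\mu$. Both lie in $[0,2\mu]$, and
$$y_j=\big\lfloor(y_{j-1}+\alpha_j)/2\big\rfloor.\tag{7}$$

For $1\le l\le2\mu$, let the word $A_l$ have a 1 in column $j$ exactly when $\alpha_j\ge l$. Run the following procedure.

```
Carries(A_1, ..., A_2μ, y_0)
1  acc ← 0
2  for l ← 1 to 2μ
3      do new ← (acc + A_l + [l ≤ y_0]) mod 2^m
4         Γ_l ← acc ⊕ A_l ⊕ new
5         acc ← new
6  return Γ_1, ..., Γ_2μ
```

Let $\gamma_{l,j}$ be the carry out of column $j$ in the $l$th addition, with $\gamma_{l,0}=[l\le y_0]$. Column $j$ of $\Gamma_l$ holds $\gamma_{l,j-1}$, and the $l$th addition satisfies
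$$\mathit{acc}[j]+A_l[j]+\gamma_{l,j-1}=\mathit{new}[j]+2\gamma_{l,j}.$$
When we sum over $l$, the accumulator bits telescope, and we get
$$\alpha_j+\sum_l\gamma_{l,j-1}-2\sum_l\gamma_{l,j}\in\{0,1\}.$$
So $\sum_l\gamma_{l,j}$ starts at $y_0$ and obeys (7). It therefore equals $y_j$.

Column $j$ now determines $Y_{v_{j-1}}$, the label of $v_{j-1}$ and $t_j$. It thus determines $f_j+3\mu\in[0,6\mu]$. Reversing each bit plane of these values gives column $j$ the weight $2^{m-j}$. We add the reversed planes with their binary weights and subtract $3\mu(2^m-1)$, which yields (6). □

*Example 4.6.* Let $y_0=1$ and $(\alpha_1,\dots,\alpha_4)=(2,0,1,2)$. The nonzero addends are $A_1=(1101)_2$ and $A_2=(1001)_2$. The addition $0+13+1$ carries out of column 1 only, and $14+9$ carries out of column 4 only. The totals $(1,0,0,1)$ are the values $y_1,\dots,y_4$ given by (7).

### 4.3 Composed Schemes

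The carry scheme can use the same rule at every depth because its moments are Gaussian. Sums of signs have nonzero higher cumulants, which we must introduce separately. We do so by a random change of time, the classical operation of subordination.

Call $\kappa$ *realizable* if there is a constant $M$ such that, for every $n$, some family of integers $Z_0,\dots,Z_{2^n-1}\in[-M,M]$ has the following two properties:

—It is white with polynomial $\kappa$.

—It is defined from $O(1)$ independent carry schemes of depth $O(n)$. Every prefix sum $F_Z(t)$, $0\le t\le2^n$, takes $O(1)$ prefix-sum queries to them and $O(1)$ arithmetic operations.

The constants may depend on $\kappa$ but not on $n$. By Lemma 4.4, applied with $4^m>2^n$, the polynomial $\sigma^2z^2/2$ is realizable.

LEMMA 4.7. *If $\kappa$ and $\kappa'$ are realizable and $d,a$ are integers, then the following are realizable:*

(1) $\kappa+\kappa'$;

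(2) $\kappa(dz)+az$;

(3) *$\mu\kappa+\sigma^2\kappa^2/2$, truncated to degree $k$.*

PROOF. For (1), add independent families. For (2), use $dZ_x+a$.

For (3), take a carry scheme $Y$ and put $W_x=Y_x+\mu\in[0,2\mu]$. Its prefix sums are $T(x)=F_Y(x)+\mu x$. Let $Z$ be an independent realization of $\kappa$ with at least $2\mu2^n$ entries, and define
$$Z'_x=\sum_{T(x)\le i<T(x+1)}Z_i .$$
Then $|Z'_x|\le2\mu M$ and $F_{Z'}(t)=F_Z(T(t))$. Conditioning on $W$ and using (4) for $Z$, we find
$$E\exp\Big(\sum_xz_xZ'_x\Big)\equiv E\exp\Big(\sum_xW_x\kappa(z_x)\Big)\equiv\exp\sum_x\Big(\mu\kappa(z_x)+\frac{\sigma^2}{2}\kappa(z_x)^2\Big).$$
The last step substitutes $\kappa(z_x)$ into (4) for $W$. This is valid up to degree $k$ because $\kappa$ has no constant term. □

LEMMA 4.8. *There is an even integer $B\ge2$, depending only on $k$, such that the cumulant polynomial of a sum of $B$ independent fair signs is realized by a family of even integers in $[-B,B]$.*

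PROOF. Let $V$ consist of the vectors $(\kappa_2,\dots,\kappa_k)$ of realizable polynomials with $\kappa_2>0$. We first show by induction that $\kappa_r$ takes both signs on $V$, for $3\le r\le k$.

Take a realizable $\kappa$ with $\kappa_2>0$ and $\kappa_{r-1}\ne0$. For $r=3$, the polynomial $\sigma^2z^2/2$ will do. Apply Lemma 4.7(3) to $\kappa(z)+az$. The second cumulant of the result is $\mu\kappa_2+\sigma^2(\kappa_1+a)^2>0$. Its coefficient of $z^r$ is
$$\frac{\sigma^2\kappa_{r-1}}{(r-1)!}\,a+(\text{terms independent of }a),$$
which takes both signs as $a$ ranges over the integers.

For each $v\in V$, fix a realization $Z$ with polynomial $\kappa$ and bound $M$. Let $D_v$ contain the positive integers $d$ such that $d$ and $d\kappa_1$ are even integers and $2dM\le d^2\kappa_2$. This set is unbounded. For $d\in D_v$, the variables $d(Z_x-\kappa_1)$ are even, have mean zero, and are bounded in absolute value by their own variance $d^2\kappa_2$. Independent sums inherit all three properties.

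Apply Lemma 4.2 with $y$ the cumulant vector of one fair sign, for which $y_2=1$. Add the corresponding independent families. The sum has mean zero and cumulant vector $By$, and its values are even and bounded by its variance $B$. If $B$ is odd, add two independent copies. □

### 4.4 Sign Scheme

The last step needs exact hashing into a range whose size is not a prime power. We use the integer-arithmetic method of Dietzfelbinger [1996] and include a proof of the version we need.

PROPOSITION 4.9. *Fix $Q\ge2$, let $L=k^2n$, and choose $a_0,\dots,a_{k-1}$ independently and uniformly modulo $Q^{L+1}$. The values*
$$\Big\lfloor\Big(\sum_{i<k}a_ix^i\bmod Q^{L+1}\Big)\Big/Q^L\Big\rfloor,\qquad x\in I,$$
*are $k$-wise independent and uniform on $\{0,\dots,Q-1\}$.*

PROOF. Take $r\le k$ distinct points and fix the $a_i$ with $i\ge r$. The Vandermonde determinant $\Delta$ of the points satisfies $0<|\Delta|\le2^L$. Every prime thus has exponent at most $L$ in $\Delta$, so $\gcd(\Delta,Q^{L+1})$ divides $Q^L$.

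By the adjugate formula, the image of the Vandermonde map modulo $Q^{L+1}$ contains all multiples of $\Delta$. It therefore contains every vector $Q^Ly$. The vector of polynomial values is uniform on a coset of this image, so its distribution is invariant under adding $Q^Ly$. That addition shifts the leading digits by the arbitrary vector $y$ modulo $Q$. □

Take $B$ and $(Z_x)_{x\in I}$ from Lemma 4.8. Independently, use Proposition 4.9 with $Q=B!$ to choose $k$-wise independent uniform permutations $\pi_x$ of $\{0,\dots,B-1\}$. For $0\le i<B$, define
$$\xi_{Bx+i}=\begin{cases}+1,&\text{if }\pi_x(i)<(B+Z_x)/2,\\-1,&\text{otherwise,}\end{cases}\tag{8}$$
and keep the first $N$ signs. Since $(B+Z_x)/2$ is an integer in $[0,B]$, the full block $x$ sums to $Z_x$.

PROOF OF THEOREM 2.2. *Independence.* Arrange $B$ signs with sum $w$ in uniformly random order. The product of any $r$ prescribed positions has expectation
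$$q_r(w)=\binom Br^{-1}[z^r]\,(1+z)^{(B+w)/2}(1-z)^{(B-w)/2},$$
where $[z^r]$ extracts a coefficient. This is a polynomial in $w$ of degree at most $r$.

Let $T\subseteq I$ with $1\le|T|\le k$, and let $r_x$ count the elements of $T$ in block $x$. At most $k$ blocks are involved, so their permutations are independent. Thus
$$E\prod_{i\in T}\xi_i=E\prod_xq_{r_x}(Z_x).$$
The polynomial on the right has total degree at most $k$. By Lemma 4.8, its expectation does not change if the $Z_x$ are replaced by independent sums of $B$ fair signs. After that replacement, (8) produces independent fair signs in the blocks involved. The expectation is therefore zero.

*Summation.* Write $t=Bx+i$ with $0\le i<B$. Then $F(t)$ is $F_Z(x)$ plus the sum of the first $i$ signs in block $x$. These signs are determined by $\pi_x$ and $Z_x=F_Z(x+1)-F_Z(x)$. Proposition 4.9 uses $O(1)$ operations on $O(n)$-bit numbers. By Lemma 4.5, the whole query costs $O(1)$ evaluations of prefix schemes and $O(1)$ further operations. The seed consists of $O(1)$ prefix-scheme seeds and $O(n)$ further bits.

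*The two variants.* For part (1), use Lemma 3.2 with $2^{-\tau}\le\delta$ at the greatest string length that occurs. Its $c=O(1)$ polynomials form the constant in the statement. Theorem 3.4 gives $O(n)$ seed bits and $O(1)$ operations. For part (2), use Lemma 3.3, for which $c^{2\rho}=O(\log^{4\rho}n)$. In both cases, Proposition 2.1 gives the time on the ordinary RAM. The choices made in Lemmas 4.3 and 4.8 do not depend on $n$ and are part of the fixed program. □

## 5. SIZE OF JOIN USING AMS-SKETCHES

Exact independence removes the need for any assumption on the data.

COROLLARY 5.1. *Use the scheme of Theorem 2.2(1), with $k\ge4$ and a valid constant. On the extended RAM, a point or interval update of an atomic sketch takes $O(1)$ worst-case time, provided that the counters fit in $O(1)$ words. For all frequency vectors, $E[X]=\sum_ir_is_i$ and*
$$\mathrm{Var}(X)=\sum_ir_i^2\sum_is_i^2+\Big(\sum_ir_is_i\Big)^2-2\sum_ir_i^2s_i^2.\tag{9}$$
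*Moreover, the first $\lfloor k/2\rfloor$ moments of $X$ equal those obtained with fully independent signs.*

PROOF. An update needs two prefix sums. The power $X^q$ has degree $2q$ in the signs, which proves the last assertion. For independent signs, $E[\xi_i\xi_j\xi_l\xi_h]$ is 1 if the indices can be matched into equal pairs, and 0 otherwise. The three matchings count the all-equal terms three times, so
$$E[X^2]=\sum_ir_i^2\sum_is_i^2+2\Big(\sum_ir_is_i\Big)^2-2\sum_ir_i^2s_i^2.$$
Subtracting $E[X]^2=(\sum_ir_is_i)^2$ gives (9). □

Formula (9) is the standard 4-wise independent variance. EH3 can be far from it.

*Example 5.2.* Let $n$ be even. Let $R=S$ contain, once each, the $\sqrt N$ indices whose odd-numbered bits are zero. The nonlinear term of EH3, $(i_0\vee i_1)\oplus\dots\oplus(i_{n-2}\vee i_{n-1})$, is linear on this subspace. Hence $X_R=\pm\sqrt N$ with probability $1/\sqrt N$, and $X_R=0$ otherwise. For EH3 this gives $\mathrm{Var}(X)/E[X]^2=\sqrt N-1$. By (9), the same ratio is less than 2 for our schemes.

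## 6. CONCLUSIONS

For every fixed $k$, exact $k$-wise independence is compatible with $O(\log N)$-bit seeds and constant worst-case summation time on the extended RAM, given a suitable program constant. With ordinary instructions and explicit constants, time polynomial in $\log\log N$ suffices, at the price of slightly longer seeds.

We have not implemented the schemes. The constants arising from Theorem 3.4 and Lemma 4.2 are far too large to compete with EH3 at present word sizes. Two problems remain open: reducing these constants, and finding an explicit dense family that can be evaluated in $O(1)$ word operations, together with its maps $K_a^*$. Such a family would make the constant-time scheme fully explicit.

## REFERENCES

Alon, N., Gibbons, P. B., Matias, Y., and Szegedy, M. 2002. Tracking join and self-join sizes in limited storage. *Journal of Computer and System Sciences 64,* 3, 719–747.

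Alon, N., Matias, Y., and Szegedy, M. 1996. The space complexity of approximating the frequency moments. In *Proceedings of STOC*. 20–29.

Calderbank, A. R., Gilbert, A., Levchenko, K., Muthukrishnan, S., and Strauss, M. 2005. Improved range-summable random variable construction algorithms. In *Proceedings of SODA*. 840–849.

Christiani, T. and Pagh, R. 2014. Generating k-independent variables in constant time. In *Proceedings of FOCS*. arXiv:1408.2157.

Dietzfelbinger, M. 1996. Universal hashing and k-wise independent random variables via integer arithmetic without primes. In *Proceedings of STACS*. 569–580.

Dittmer, S. and Ostrovsky, R. 2026. Explicit O(1) tree code. arXiv:2611.35200.

Feigenbaum, J., Kannan, S., Strauss, M., and Viswanathan, M. 2002. An approximate $L^1$-difference algorithm for massive data streams. *SIAM Journal on Computing 32,* 1, 131–151.

Gilbert, A. C., Guha, S., Indyk, P., Kotidis, Y., Muthukrishnan, S., and Strauss, M. 2002. Fast, small-space algorithms for approximate histogram maintenance. In *Proceedings of STOC*. 389–398.

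Meng, J., Wang, H., Xu, J., and Ogihara, M. 2022. A dyadic simulation approach to efficient range-summability. In *Proceedings of ICDT*. 17:1–17:18. arXiv:2109.06366.

Meng, J., Wang, H., Xu, J., and Ogihara, M. 2023. On efficient range-summability of IID random variables in two or higher dimensions. In *Proceedings of ICDT*. arXiv:2110.07753.

Myers, G. 1999. A fast bit-vector algorithm for approximate string matching based on dynamic programming. *Journal of the ACM 46,* 3, 395–415.

Pagh, R. and Sejer, S. 2026. A fast Gaussian mechanism under continual observation, with applications. arXiv:2606.11760.

Rusu, F. and Dobra, A. 2007. Pseudo-random number generation for sketch-based estimations. *ACM Transactions on Database Systems 32,* 2.

Schulman, L. J. 1996. Coding for interactive communication. *IEEE Transactions on Information Theory 42,* 6, 1745–1756.

Schulman, L. J. 2003. Postscript to "Coding for interactive communication". Online note.

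Wang, H. 2026. Explicit asymptotically good linear tree codes with efficient decoding. arXiv:2612.00857.
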